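# Welch-Optimal Asynchronous Signatures and Bin Packing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In asynchronous Multi-User Detection (MUD) with a cyclic prefix, a user with $Z$ possible delays occupies $Z$ consecutive cyclic shifts of a signature of period $P$. Cutting the cycles of a Gabor frame or a Kerdock code into such pieces serves about $P\lfloor P/Z\rfloor$ users at asymptotically optimal coherence, while the classical bounds leave room for $P^2/Z$. This paper shows that the floor is unavoidable: for every fixed ratio $P/Z$, no choice of signatures does asymptotically better. At coherence $1/\sqrt P$, the Alltop Gabor frame is optimal to within a bounded number of users. More generally, users with unequal delay windows can be served at asymptotically optimal coherence if and only if the windows fit into $P$ bins of capacity $P$, up to vanishing relative errors. When delay and Doppler windows are both proportional to $P$, the maximum number of users is determined exactly for all large primes $P$. The main tool is Bernstein's inequality, applied to the trace of a product of operators taken once around the cycle of delays.

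## I. Introduction

A receiver for asynchronous random access must distinguish every delayed copy of every signature from all the others. Compressive approaches to MUD collect these copies as the columns of one matrix, and their guarantees improve as its worst-case coherence decreases [1], [2]. With $P$ samples and many more than $P$ columns, the Welch bound [3] shows that the coherence is at least $(1-o(1))/\sqrt P$. We call a family of designs *Welch-optimal* if its coherence is at most $(1+o(1))/\sqrt P$.

Chi, Xie and Calderbank [1] use a cyclic prefix to turn delays into cyclic shifts, and take their signatures from Gabor frames and Kerdock codes. Each family consists of about $P$ cycles of length $P$. A user with maximum delay $\tau$ receives an arc of $Z=\tau+1$ consecutive shifts, so a cycle holds $\lfloor P/Z\rfloor$ users and its remainder is wasted. They observe that this rounding reduces the number of users for both the Alltop and the Kerdock waveforms.

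We ask whether this loss belongs to the construction or to the problem. For $Z>P/2$ the answer is easy, because every relative shift of two signatures is constrained. For smaller $Z$, many relative shifts are unconstrained, and the signatures need not come from a family with low correlation over the whole period. At $Z\approx 0.4P$, cutting cycles serves $2P$ users and the known bounds allow $2.5P$. We show that $2P$ is the asymptotic answer.

### A. Main Contributions

First, we characterize the delay windows that Welch-optimal signatures can support. Windows $Z_1,\dots,Z_N$ can be cut from a Gabor frame exactly when they can be packed into $P$ bins of capacity $P$. We prove that every Welch-optimal design obeys the same condition, up to vanishing relative errors. No alphabet, envelope or algebraic structure is assumed. The bound is nonasymptotic and allows a compressive front-end.

Second, we give a sharper inequality for equal windows, which improves on the classical bound already at $P=127$. For $P=1021$, $Z=409$ and coherence $1/\sqrt P$, the Gabor construction serves 2042 users, and the upper bound falls from 2551 to 2084.

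Third, we find the exact number of users when delay and Doppler are both uncertain. If each window covers two fifths of its range, the answer is five. Cutting the two axes separately gives four, and counting columns allows six.

### B. Relationship to Prior Work

In sequence design, our signatures form a low correlation zone set. The bound of Tang, Fan and Matsufuji [4] and its delay-Doppler analogue [5] identify $1/\sqrt P$ as the limiting coherence, but do not restrict the number of users once that level is reached. Weighted refinements for aperiodic correlation appear in [6].

At that level, the best bound known to us is Levenshtein's bound for lines [7]; see also [8], and [9] for recent scaling laws for quasi-complementary sets. It gives $\sum_n Z_n\le(1+o(1))P^2$, which sees only the total length of the windows. A count containing a floor is shown in [10] to be optimal within one family of affine constructions. Our converse applies to all sequences.

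The exact-orthogonality case of our key lemma concerns projective packings of graphs [11]. Wocjan, Elphick and Abiad [12] proved that the inertia bound holds for such packings, which settles odd cycles among other graphs. Our proof of Theorem 4 is a robust version of their argument with a suitable weight matrix. Luchnikov, Wittebol and Zuiddam [13] determined the projective rank when *distant* points of a circle must be orthogonal. Here orthogonality is imposed on *overlapping* arcs, of arbitrary lengths and weights, and it holds only approximately. Our treatment of this case is in the spirit of the polynomial method for quantum query complexity [14].

The linear program for bin packing is that of Gilmore and Gomory [15]. The number in Theorem 5 is the packing number of equal rectangles on a torus, found by Hales [16] and by Badalyan and Markosyan [17]; see [18] for a proof using orbits. What is new is that it bounds arbitrary signature sets.

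### C. Organization of this Paper and Notations

Section II sets up the model, Section III states the results, and Section IV proves the upper bounds. Section V gives the matching waveforms, Section VI evaluates the bounds, and Section VII concludes.

We write $\mathbb Z_P$ for the integers modulo $P$, $A^H$ for the conjugate transpose, and $\|A\|$ and $\|A\|_F$ for the spectral and Frobenius norms. A contraction is a square matrix with $\|A\|\le1$. On $\mathbb C^P$, the shift and modulation operators are $(Ta)(t)=a(t-1)$ and $(Wa)(t)=e^{2\pi it/P}a(t)$.

## II. System Model

User $n\in\{1,\dots,N\}$ has a signature $a_n\in\mathbb C^P$ and an unknown delay in $\{0,\dots,Z_n-1\}$, where $1\le Z_n\le P$. A cyclic prefix makes delay $d$ act as $T^d$. The receiver applies a front-end $H\in\mathbb C^{M\times P}$. Assuming that the denominators are nonzero, put

$$
x_{n,t}=\frac{HT^ta_n}{\|HT^ta_n\|_2},\qquad
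X_s=\big[\,x_{n,s+d}\ :\ 1\le n\le N,\ 0\le d<Z_n\,\big],\qquad s,t\in\mathbb Z_P .
$$

Thus $X_s$ is the measurement matrix at common timing offset $s$. It has $Q=\sum_nZ_n$ columns. Let $\mu(X_s)$ be the largest modulus of an inner product between two of its columns, and let

$$
\mu=\max_s\mu(X_s).
$$

If $H=I$, or if $H$ is a partial DFT as in the Gabor design of [1], then $HT=UH$ for a unitary $U$. All the $X_s$ then have the same Gram matrix, and $\mu=\mu(X_0)$. For other front-ends, $\mu$ is the coherence guaranteed at every timing offset.

Throughout we assume

$$
\mu^2\le\frac{1+\epsilon}{M},\qquad 0\le\epsilon\le\frac14,\qquad M\ge16, \tag{1}
$$

and we write $\eta=\epsilon+1/M$.

## III. Limits on the Number of Users

### A. Arbitrary Delay Windows

A list of numbers *can be packed into $B$ bins of capacity $L$* if it can be partitioned into at most $B$ groups, each with sum at most $L$. A function $f:\{0,\dots,L\}\to[0,\infty)$ is *admissible* if $f(0)=0$ and $\sum_i f(m_i)\le1$ for every finite list, repetitions allowed, with $\sum_i m_i\le L$.

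**Theorem 1.** *Assume (1). Let $L\ge1$ be an integer and put $\ell_n=\lfloor LZ_n/P\rfloor$. Every admissible $f$ satisfies*

$$
\sum_{n=1}^Nf(\ell_n)\le(1+32L^2\eta)\frac{M^2}{P}. \tag{2}
$$

*Consequently $\ell_1,\dots,\ell_N$ can be packed into $(1+32L^2\eta)M^2/P+L$ bins of capacity $L$.*

For $H=I$ this gives the following characterization.

**Theorem 2.** *Let $H=I$.*

*(a) If $P\ge5$ is prime and $Z_1,\dots,Z_N$ can be packed into $P$ bins of capacity $P$, then there are signatures with $\mu\le1/\sqrt P$.*

*(b) Let $0<\delta<1$, and suppose that some signatures satisfy (1) with $\eta\le10^{-4}\delta^5$. Then there are integers $Z_n'$ with $(1-\delta)Z_n\le Z_n'\le Z_n$ that can be packed into $(1+\delta)P$ bins of capacity $P$.*

Keeping the $P$ most populated bins in (b) retains at least $(1-\delta)N$ users. For prime $P$, any Welch-optimal design can therefore be replaced by pieces of a single Gabor frame, at the cost of a vanishing fraction of the users and of each window.

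### B. Equal Delay Windows

Suppose that $Z_n=Z$ for all $n$, and write $P/Z=k+\phi$ with $k$ an integer and $0\le\phi<1$. Put

$$
\ell_*=\lceil1/(1-\phi)\rceil,\qquad L=(k+1)\ell_*-1 .
$$

Then $L\ge(k+\phi)\ell_*$, so $\lfloor LZ/P\rfloor\ge\ell_*$. The function equal to $1/k$ on $\ell\ge\ell_*$ and to zero elsewhere is admissible. Theorems 1 and 2(a) now give the following.

**Corollary 3.** *Under (1), and with this $L$,*

$$
N\le(1+32L^2\eta)\left\lfloor\frac PZ\right\rfloor\frac{M^2}{P}.
$$

*In particular, fix $\rho\ge1$, take $H=I$ and $Z=\lfloor P/\rho\rfloor$, and let $P\to\infty$ through primes. The maximum number of users is $(\lfloor\rho\rfloor+o(1))P$ if $\epsilon\to0$, and it is $\lfloor\rho\rfloor P+O_\rho(1)$ if $\epsilon=0$.*

A separate argument gives constants that are useful at moderate lengths.

**Theorem 4.** *Assume (1), with all windows equal to $Z$ and $2\le Z\le P/2$. Put*

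$$
k=\left\lfloor\frac PZ\right\rfloor,\qquad
\gamma=\frac{\sin\big(\pi(k+1)/(2P)\big)}{\sin\big(\pi/(2Z)\big)}>1,\qquad
\Lambda=\frac{2\gamma^4}{(\gamma^2-1)^2}.
$$

*Then*

$$
N\le k\,\frac{M^2-1}{P}\,(1+2\Lambda\eta).
$$

*If $\epsilon=0$, the last factor can be replaced by $1+\Lambda/(M-1)$.*

### C. Delay and Doppler

**Theorem 5.** *Fix $\rho,\sigma\ge1$ and nonnegative numbers $\epsilon_P\to0$. Let $N_P$ be the largest $N$ for which there are unit vectors $a_1,\dots,a_N\in\mathbb C^P$ such that the family*

$$
W^\nu T^da_n,\qquad 1\le n\le N,\quad0\le d<\lfloor P/\rho\rfloor,\quad0\le\nu<\lfloor P/\sigma\rfloor,
$$

*has coherence at most $\sqrt{(1+\epsilon_P)/P}$. For all sufficiently large primes $P$,*

$$
N_P=\min\Big\{\big\lfloor\rho\lfloor\sigma\rfloor\big\rfloor,\ \big\lfloor\sigma\lfloor\rho\rfloor\big\rfloor\Big\}. \tag{3}
$$

## IV. Proofs of Main Theorems

Welch-optimality makes the traceless parts of the matrices $xx^H$ nearly orthonormal, in a space of dimension $M^2-1$. The classical bound counts dimensions at a single timing offset. We instead follow these nearly orthonormal systems as the offset travels once around the cycle.

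### A. Preparations

Define the *lift* of a column by

$$
u_{n,t}=\sqrt{\frac M{M-1}}\Big(x_{n,t}x_{n,t}^H-\frac1MI\Big).
$$

It is a unit vector in the space of traceless $M\times M$ matrices, equipped with the trace inner product. The first lemma is the standard argument behind [7], [8], with its error term retained.

**Lemma 1.** *Assume (1), and let $G$ be the Gram matrix of the lifts of the columns of any one $X_s$. Put*

$$
\beta=\frac{(Q-1)\epsilon}{(M-1)^2}+\frac{1-\epsilon}{M-1}.
$$

*Then $\beta\le1.6\eta$, $Q\le(1+\beta)(M^2-1)$, and $\|G-I\|_F^2\le\beta Q\le2.4\,\eta M^2$.*

*Proof.* See Appendix A. ∎

For a contraction $C$, write $\Delta(C)=\operatorname{Re}\operatorname{tr}(I-C)\ge0$.

**Lemma 2.** *(a) Contractions of the same size satisfy $\sqrt{\Delta(CC')}\le\sqrt{\Delta(C)}+\sqrt{\Delta(C')}$.*

*(b) If $V$ and $V'$ have the same size and each has orthonormal columns, there is a contraction $C$ with $CV=V'$, $C^HV'=V$ and $\Delta(C)\le\frac32\|V-V'\|_F^2$.*

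*Proof.* See Appendix B. ∎

We use Bernstein's inequality in the following form [19, Ch. 11]. If $g(\theta)=\sum_rc_re^{i\lambda_r\theta}$ is a finite sum with real frequencies $|\lambda_r|\le1$, then

$$
|g'(0)|\le\sup_{\theta\in\mathbb R}|g(\theta)|. \tag{4}
$$

An *arc* of $\mathbb Z_L$ is a nonempty set of cyclically consecutive residues. The next lemma is the main step.

**Lemma 3.** *Let each index $j$ in a finite set carry an arc $A_j\subseteq\mathbb Z_L$, a weight $w_j\ge0$ and a vector $u_j\in\mathbb C^D$. Suppose that*

1. *every set of indices with pairwise disjoint arcs has total weight at most $1$;*
2. *for every $s\in\mathbb Z_L$, the Gram matrix $G_s$ of $(u_j:s\in A_j)$ satisfies $\|G_s-I\|_F^2\le E$;*
3. *$w_j\le\kappa|A_j|/L$ for every $j$.*

*Then*

$$
\sum_jw_j\le D+(1+6\kappa L^2)E .
$$

*Proof.* **Step 1: orthonormalize at each point.** Let $J_s=\{j:s\in A_j\}$. The matrix $G_s$ has at least $|J_s|-D$ zero eigenvalues, so $|J_s|\le D+E$. Embed $\mathbb C^D$ in $\mathbb C^{D'}$, where $D'=\max\{D,\max_s|J_s|\}\le D+E$.

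Take the matrix with columns $u_j$, $j\in J_s$, and replace each of its singular values $\sigma_r$ by $1$. This gives orthonormal vectors $v_{j,s}$, $j\in J_s$, with

$$
\sum_{j\in J_s}\|v_{j,s}-u_j\|_2^2=\sum_r(\sigma_r-1)^2\le\sum_r(\sigma_r^2-1)^2\le E. \tag{5}
$$

Put $\Pi_{j,s}=v_{j,s}v_{j,s}^H$ for $j\in J_s$, and $\Pi_{*,s}=I-\sum_{j\in J_s}\Pi_{j,s}$. For each $s$, these are mutually orthogonal projections with sum $I$.

**Step 2: connect neighboring points.** Let $V$ and $V'$ have columns $v_{j,s}$ and $v_{j,s+1}$, respectively, for $j\in J_s\cap J_{s+1}$. By (5), $\|V-V'\|_F^2\le4E$. Lemma 2(b) supplies a contraction $C_s$ with $\Delta(C_s)\le6E$ and

$$
C_s\Pi_{j,s}=\Pi_{j,s+1}C_s\qquad(j\in J_s\cap J_{s+1}). \tag{6}
$$

If the intersection is empty, take $C_s=I$.

**Step 3: go around the cycle.** Define

$$
F_s=\sum_{j\in J_s}\frac{w_j}{|A_j|}\Pi_{j,s},\qquad
g(\theta)=\operatorname{tr}\big(C_{L-1}e^{i\theta F_{L-1}}\cdots C_0e^{i\theta F_0}\big).
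$$

Every factor is a contraction, so $|g(\theta)|\le D'$ for real $\theta$.

Expand each exponential as $\Pi_{*,s}+\sum_{j\in J_s}e^{i\theta w_j/|A_j|}\Pi_{j,s}$. The terms of $g$ are then indexed by choices $j_s\in J_s\cup\{*\}$ for $s\in\mathbb Z_L$. The coefficient and frequency of a term are

$$
\operatorname{tr}\big(C_{L-1}\Pi_{j_{L-1},L-1}\cdots C_0\Pi_{j_0,0}\big)
\qquad\text{and}\qquad
\sum_{s:\,j_s\ne*}\frac{w_{j_s}}{|A_{j_s}|}.
$$

By (6), the product $\Pi_{j_{s+1},s+1}C_s\Pi_{j_s,s}$ vanishes if $j_s\ne j_{s+1}$ and either index lies in $J_s\cap J_{s+1}$. The coefficient then vanishes too. For $s=L-1$, this uses cyclicity of the trace.

In a nonzero term, therefore, an index $j\ne*$ chosen at one point of $A_j$ is chosen at every point of $A_j$. The chosen indices have pairwise disjoint arcs, and the frequency is their total weight. By hypothesis 1, all frequencies of $g$ lie in $[0,1]$. Hence (4) gives

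$$
|g'(0)|\le D'. \tag{7}
$$

**Step 4: compute the derivative.** Let $\Gamma_s=C_{s-1}\cdots C_0C_{L-1}\cdots C_s$ be the product around the cycle starting at $s$. Then

$$
g'(0)=i\sum_s\operatorname{tr}(F_s\Gamma_s).
$$

Lemma 2(a) gives $\Delta(\Gamma_s)\le6L^2E$. The matrix $I-(\Gamma_s+\Gamma_s^H)/2$ is positive semidefinite with trace $\Delta(\Gamma_s)$, and $\|F_s\|\le\kappa/L$ by hypothesis 3. Thus

$$
\operatorname{Re}\operatorname{tr}(F_s\Gamma_s)\ge\operatorname{tr}F_s-\frac\kappa L\Delta(\Gamma_s)\ge\operatorname{tr}F_s-6\kappa LE .
$$

Since $\sum_s\operatorname{tr}F_s=\sum_jw_j$, summing over $s$ gives $|g'(0)|\ge\sum_jw_j-6\kappa L^2E$. Combining this with (7) proves the lemma. ∎

When $E=0$, the value of $\kappa$ is irrelevant. In the language of [11], the lemma then says that the weighted projective packing number of any circular-arc graph equals its weighted independence number.

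### B. Proof of Theorem 1

Consider the timing offsets $s_r=\lfloor rP/L\rfloor$ for $r\in\mathbb Z$. They satisfy $s_{r+L}=s_r+P$. Take as indices the pairs $j=(n,t)$ with $\ell_n\ge1$ and $0\le t<P$.

The column $x_{n,t}$ occurs in $X_{s_r}$ whenever $t-Z_n+1\le s_r\le t$, that is, whenever

$$
t-Z_n+1\le rP/L<t+1 .
$$

This confines $r$ to a half-open interval of length $LZ_n/P$, which contains at least $\ell_n$ consecutive integers. Let $A_j$ consist of the first $\ell_n$ of them, reduced modulo $L$. Put $u_j=u_{n,t}$ and $w_j=f(\ell_n)$.

We check the hypotheses of Lemma 3.

1. Disjoint arcs have total length at most $L$, so admissibility bounds their weight by $1$.
2. The vectors whose arcs contain $r$ are lifts of distinct columns of $X_{s_r}$. Their Gram matrix is a principal submatrix of the one in Lemma 1, so we may take $E=2.4\eta M^2$.
3. Admissibility gives $f(\ell)\le1/\lfloor L/\ell\rfloor\le2\ell/L$ for $1\le\ell\le L$, so we may take $\kappa=2$.

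With $D=M^2-1$, the lemma yields

$$
P\sum_nf(\ell_n)\le D+2.4(1+12L^2)\eta M^2\le D+31.2L^2\eta M^2, \tag{8}
$$

which proves (2).

For the packing statement, let $N_\ell$ be the number of users with $\ell_n=\ell$. Call $c\in\mathbb Z_{\ge0}^L$ a pattern if $\sum_\ell\ell c_\ell\le L$, and consider the linear program

$$
\min\sum_cy_c\quad\text{subject to}\quad\sum_cy_cc_\ell\ge N_\ell\ \ (1\le\ell\le L),\qquad y_c\ge0 .
$$

Its dual maximizes $\sum_\ell N_\ell f(\ell)$ over admissible $f$, so its value is bounded by the right side of (2). A basic optimal solution has at most $L$ nonzero variables. Rounding them up gives a packing with at most $L$ additional bins. ∎

### C. Proof of Theorem 2(b)

Take $L=\lceil8/\delta^2\rceil\le9/\delta^2$. Since $1/P\le\eta\le10^{-4}\delta^5$, we have $L\le P$. Call a window long if $Z_n>\delta P/4$, and short otherwise.

For a long window put $Z_n'=\lfloor\ell_nP/L\rfloor$. Then

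$$
Z_n\ge Z_n'\ge Z_n-2P/L\ge Z_n-\delta^2P/4\ge(1-\delta)Z_n .
$$

Scaling the packing of Theorem 1 by $P/L$ places these windows in bins of capacity $P$. The number of bins is at most

$$
(1+32L^2\eta)P+L\le(1+33L^2\eta)P\le(1+\delta)P .
$$

For a short window put $Z_n'=Z_n$. Insert the short windows one at a time, opening a new bin only when the window fits in no existing bin. If no bin is opened, we are done.

Otherwise, when the last bin is opened, every earlier bin has load greater than $(1-\delta/4)P$. By Lemma 1, the total load is at most $Q\le(1+2\eta)P^2$. The number of bins is therefore at most

$$
\frac{(1+2\eta)P}{1-\delta/4}+1\le\big((1+2\eta)(1+\delta/3)+\eta\big)P\le(1+\delta)P. \qquad∎
$$

### D. Proof of Theorem 4

We first construct a banded circulant matrix with unit diagonal and at most $k$ positive eigenvalues. Put $\theta=\pi/Z$ and $\alpha=\pi(k+1)/P$, so that $\theta<\alpha<\pi$. For $0\le t<Z$ let

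$$
p_t=\sqrt{2/Z}\,\sin(t\theta),\qquad q_t=\sqrt{2/Z}\,\cos\big((t+\tfrac12)\theta\big),
$$

and extend both sequences to $\mathbb Z$ by zero. They have unit norm, and

$$
p_{t+1}-p_t=2\sin(\theta/2)\,q_t\qquad(t\in\mathbb Z). \tag{9}
$$

Let $r_p$ and $r_q$ be their aperiodic autocorrelations, and put

$$
h(d)=\frac{\gamma^2r_p(d)-r_q(d)}{\gamma^2-1}.
$$

Then $h$ is real and even, is supported on $|d|<Z$, and satisfies $h(0)=1$. Writing $\hat p(\omega)=\sum_tp_te^{it\omega}$, we obtain from (9)

$$
\sum_dh(d)e^{id\omega}=|\hat p(\omega)|^2\,\frac{\sin^2(\alpha/2)-\sin^2(\omega/2)}{(\gamma^2-1)\sin^2(\theta/2)}. \tag{10}
$$

Define the $P\times P$ Hermitian circulant matrix $\Theta$ by $\Theta_{t,t'}=h(d)e^{i\alpha d}$ when $t-t'\equiv d\pmod P$ with $|d|<Z$, and by zero otherwise. This is unambiguous because $2Z\le P$. Its eigenvalues are the values of (10) at $\omega=\alpha-2\pi r/P$ for $0\le r<P$. Only $r=1,\dots,k$ give points of $(-\alpha,\alpha)$ modulo $2\pi$. Hence $\Theta$ has at most $k$ positive eigenvalues.

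Next we bound its entries. For $0\le d<Z$, the product-to-sum formulas give

$$
r_p(d)=\Big(1-\frac dZ\Big)\cos d\theta+\frac{\sin d\theta\,\cos\theta}{Z\sin\theta},\qquad
r_q(d)=\Big(1-\frac dZ\Big)\cos d\theta-\frac{\sin d\theta}{Z\sin\theta}.
$$

With $y=1-d/Z$, it follows that

$$
0\le r_p(d)-r_q(d)=\frac{\cot(\theta/2)}{Z}\sin\pi y\le\frac2\pi\sin\pi y\le\min\{1,2y\}.
$$

Also $|r_p(d)|\le\min\{1,2y\}$, by Cauchy–Schwarz and because $r_p(d)$ is a sum of $Z-d$ terms of size at most $2/Z$. Since $h=r_p+(r_p-r_q)/(\gamma^2-1)$ and $\min\{1,2y\}^2\le2y$, we get

$$
h(d)^2\le\Lambda\,(1-|d|/Z)\qquad(|d|<Z). \tag{11}
$$

Now form the $NP\times NP$ Hermitian matrix

$$
B_{(n,t),(n',t')}=\Theta_{t,t'}\,\langle u_{n,t},u_{n',t'}\rangle .
$$

Split $\Theta$ into its positive and negative parts. By the Schur product theorem, $B=B_+-B_-$ with both terms positive semidefinite, and $\operatorname{rank}B_+\le k(M^2-1)$. So $B$ has at most $k(M^2-1)$ positive eigenvalues, and Cauchy–Schwarz gives

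$$
(NP)^2=(\operatorname{tr}B)^2\le k(M^2-1)\|B\|_F^2. \tag{12}
$$

Two distinct indices with $t-t'\equiv d$ and $|d|<Z$ occur together in $Z-|d|$ of the $P$ matrices $X_s$. By (11) and Lemma 1 with $Q=NZ$,

$$
\|B\|_F^2\le NP+\frac\Lambda Z\cdot P\cdot\beta NZ=NP(1+\Lambda\beta).
$$

Substituting into (12) gives $NP\le k(M^2-1)(1+\Lambda\beta)$. Finally, $\beta\le2\eta$, and $\beta=1/(M-1)$ when $\epsilon=0$. ∎

### E. Proof of the Upper Bound in Theorem 5

Put $Z=\lfloor P/\rho\rfloor$ and $Y=\lfloor P/\sigma\rfloor$. Regard the vectors $W^\nu a_n$, $0\le\nu<Y$, as the signatures of $NY$ users with delay window $Z$. Since $T$ and $W$ commute up to a phase, these users satisfy (1) with $H=I$ for large $P$.

As $P/Z\to\rho$ from above, we eventually have $\lfloor P/Z\rfloor=\lfloor\rho\rfloor$, and the integer $L$ in Corollary 3 stays bounded. Hence $NY\le(1+o(1))\lfloor\rho\rfloor P$, or

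$$
N\le\sigma\lfloor\rho\rfloor+o(1).
$$

Since $N$ is an integer, $N\le\lfloor\sigma\lfloor\rho\rfloor\rfloor$ for large $P$.

The DFT exchanges shifts and modulations, reversing the direction of one of them. Coherence depends only on differences of shifts, so the reversal has no effect. The same argument therefore gives $N\le\lfloor\rho\lfloor\sigma\rfloor\rfloor$. ∎

## V. Deterministic Signature Waveforms

### A. Gabor Frames

Let $P\ge5$ be prime, and let $\psi(t)=P^{-1/2}e^{2\pi it^3/P}$ be the Alltop sequence [20]. Two distinct vectors of the frame $\{W^\nu T^d\psi:\nu,d\in\mathbb Z_P\}$ are orthogonal if their time shifts agree. Otherwise their inner product is a normalized quadratic Gauss sum of modulus $1/\sqrt P$.

*Proof of Theorem 2(a).* We cut the cycles as in [1], allowing unequal pieces. Label the bins by $\nu\in\mathbb Z_P$ and lay the windows of each bin end to end. If the window of user $n$ starts at position $d_n$ of bin $\nu_n$, put $a_n=T^{d_n}W^{\nu_n}\psi$. Up to phases, the columns of $X_0$ are distinct frame vectors. ∎

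*Proof of the lower bound in Theorem 5.* We use an orbit packing of rectangles, as in [18]. Let $N$ be the right side of (3), and put $k=\lfloor\rho\rfloor$ and $l=\lfloor\sigma\rfloor$. Then $kl\le N\le\min\{\rho l,\sigma k\}$, so $m=\lfloor N/l\rfloor$ is at least $k$. Consider the points

$$
(nP/N,\ nmP/N)\bmod P,\qquad n\in\mathbb Z_N .
$$

Take two indices at cyclic distance $e\ge1$.

- If $e\ge l$, the first coordinates are at cyclic distance at least $lP/N\ge P/\rho\ge Z$.
- If $e<l$, then $m\le em\le N-m$. The second coordinates are at cyclic distance at least $mP/N\ge P/\sigma\ge Y$.

Rounding the coordinates down to integers $(d_n,\nu_n)$ preserves these integer lower bounds. The $Z\times Y$ rectangles with these corners are thus disjoint in $\mathbb Z_P^2$. The signatures $a_n=W^{\nu_n}T^{d_n}\psi$ give coherence at most $1/\sqrt P$. ∎

### B. Kerdock Codes

For $P=2^m-1$, the cyclic form of the quaternary Kerdock code gives $P+2$ sequences whose nontrivial periodic correlations have modulus at most $1+\sqrt{P+1}$ [21]. After normalization, $\epsilon=O(P^{-1/2})$. Cutting these cycles realizes every packing into $P+2$ bins, so Kerdock codes also attain the bounds asymptotically.

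For real signatures and $H=I$, the lifts are symmetric matrices. In (8) we may then take $D\le P(P+1)/2\le(1+\eta)P^2/2$. The factor $1+32L^2\eta$ in Theorem 1 and Corollary 3 becomes $\frac12+32L^2\eta$.

This is again sharp. For odd $m$ there are $2^m$ binary sequences of Kerdock type with period $P=2(2^m-1)$ and nontrivial correlations at most $2+\sqrt{P+2}$ in modulus [22]. Along these lengths, with $Z=\lfloor P/\rho\rfloor$, the largest asymptotic value of $N/P$ for Welch-optimal binary signatures is $\lfloor\rho\rfloor/2$.

## VI. Numerical Examples

### A. Equal Windows

Table I evaluates the bounds for $H=I$ and $\mu\le1/\sqrt P$. In this case Levenshtein's bound reads $NZ\le P(P+1)$.

**Table I.** Lower and upper bounds on the number of users.

| $P$ | $Z$ | Alltop Gabor construction | Theorem 4 | Levenshtein bound |
|---:|---:|---:|---:|---:|
| 127 | 51 | 254 | 295 | 318 |
| 1021 | 409 | 2042 | 2084 | 2551 |
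| 8191 | 2926 | 16382 | 16621 | 22932 |

The constant $\Lambda$ grows as $P/Z$ approaches an integer from below, and longer sequences are then needed. For example, Theorem 4 gives no improvement at $P=127$ and $Z=16$, one of the settings simulated in [1].

### B. Two Classes of Users

Let $N_1$ users have window $\lceil0.55P\rceil$, and let $N_2$ users have window $\lceil0.3P\rceil$. With $L=20$ and $P$ large, the rounded lengths are $11$ and $6$. Apply Theorem 1 first with $f(11)=1$, and then with $f(11)=2/3$ and $f(6)=1/3$, taking all other values to be zero. Every Welch-optimal design with $H=I$ satisfies

$$
N_1\le(1+o(1))P,\qquad2N_1+N_2\le(3+o(1))P .
$$

This region is attained by filling each Gabor cycle either with one window of each class or with three of the shorter windows.

The point $(N_1,N_2)=(P,1.5P)$ lies outside the region. Yet it asymptotically satisfies both the bound on total length and the equal-window bounds $N_1\le P$ and $N_1+N_2\le3P$. The packing condition is therefore strictly stronger than those bounds combined.

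## VII. Conclusions

With a cyclic prefix, the design of Welch-optimal asynchronous signatures is asymptotically equivalent to bin packing. The shifts left over when Gabor or Kerdock cycles are cut into delay windows cannot be recovered by any other choice of sequences.

The results concern coherence close to the Welch bound. They do not cover the larger coherence of random signatures or of heavy random subsampling. It remains open how quickly the floor disappears as $\epsilon$ grows, and whether it persists when the cyclic prefix is replaced by arbitrary additional chips.

## Appendix

### A. Proof of Lemma 1

Put $m=M-1$. An off-diagonal entry of $G$ has the form $z=(M|x^Hx'|^2-1)/m$, and so lies in $[-1/m,\epsilon/m]$. Therefore $(z+1/m)(z-\epsilon/m)\le0$, or

$$
z^2\le\frac\epsilon{m^2}-\frac{1-\epsilon}m\,z .
$$

Since $G$ is positive semidefinite with unit diagonal, its off-diagonal entries sum to at least $-Q$. Summing the last inequality gives $\|G-I\|_F^2\le\beta Q$.

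The rank of $G$ is at most $M^2-1$, so

$$
Q^2=(\operatorname{tr}G)^2\le(M^2-1)\|G\|_F^2\le(M^2-1)(1+\beta)Q .
$$

This is the stated bound on $Q$. Substituting it into the definition of $\beta$, and using $M\ge16$ and $\epsilon\le1/4$, gives

$$
\beta\le(1+\beta)\,\epsilon\,\frac{M+1}{M-1}+\frac1{M-1}\le\frac{17}{15}\eta+\frac{17}{60}\beta .
$$

Thus $\beta\le\frac{68}{43}\eta\le1.6\eta\le\frac12$, and $\beta Q\le1.6\eta\cdot1.5M^2=2.4\eta M^2$. ∎

### B. Proof of Lemma 2

(a) A contraction satisfies $\|C\|_F^2\le\operatorname{tr}I$, and hence $\|I-C\|_F^2\le2\Delta(C)$. Take the real part of the trace in

$$
I-CC'=(I-C)+(I-C')-(I-C)(I-C').
$$

Cauchy–Schwarz gives $\Delta(CC')\le\Delta(C)+\Delta(C')+2\sqrt{\Delta(C)\Delta(C')}$.

(b) Put $R=I-VV^H$, $R'=I-V'V'^H$ and $C=V'V^H+R'R$. Then $CV=V'$ and $C^HV'=V$. The two summands of $C$ have orthogonal ranges, so

$$
\|Cz\|_2^2\le\|V^Hz\|_2^2+\|Rz\|_2^2=\|z\|_2^2 .
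$$

If $V$ has $c$ columns, expanding the trace gives

$$
\Delta(C)=\big(c-\operatorname{Re}\operatorname{tr}V^HV'\big)+\big(c-\|V'^HV\|_F^2\big)=\tfrac12\|V-V'\|_F^2+\|R'V\|_F^2 .
$$

Since $R'V=R'(V-V')$, the last term is at most $\|V-V'\|_F^2$. ∎
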